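# Nash compromises, convergence and polarization in biased networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multipolar opinion model of Baković, Ohlin, Como and Tegling on undirected graphs, with any number of options, positive biases of any fixed strength, and positive initial opinions. The *Nash compromise* of a group is the opinion vector that maximizes the product of its members' bias-weighted valuations. We prove three results whose constants do not depend on the graph. First, for any generic finite set of bias types, the opinions that agents hear track the compromises of their neighborhoods. The long-run mean-square error is at most a constant times the 2/3 power of the mean-square variation of the compromise across edges, and this exponent is optimal. Second, for two generic types, time-averaged polarization is at most a constant times segregation. A matching lower bound holds if the network is homophilous and the population's compromise stays away from the pure options. Third, let the biases be drawn independently from a nondegenerate distribution. On every connected graph with $n$ agents and minimum degree at least $C\log^2 n$, with high probability, all positive trajectories converge to one fixed point, at which every agent hears nearly the same compromise.

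## I. Introduction

People judge what they hear in the light of their preconceptions, but what they hear depends on who surrounds them. Contact theory [2] holds that the same prejudices can divide a segregated society and be softened in a mixed one. A mathematical account of this effect should identify the opinion that a mixed society settles on, and say how much division a given amount of segregation produces.

Baković, Ohlin, Como and Tegling [1] proposed a model in which these questions can be posed. Each agent divides its support among $k$ options, reweights its neighbors' opinions by a fixed bias vector, and normalizes. In their simulations, a minority placed in one community polarizes the network, while the same minority placed at random is absorbed. They leave convergence and the general classification of fixed points open.

We show that both behaviors are governed by a concave program, the maximization of Nash welfare. The error estimates hold on every connected undirected graph, without an expansion assumption. For randomly placed, nondegenerate biases and polylogarithmic minimum degree, they lead to global convergence.

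### A. Related work

The analysis in [1] gives the fixed point equation, the rejection of options that all agents rank below the others, and local stability for two agents and two options. The model is compared with data in [3]. Polarization under homophily has been studied for biased assimilation, where the bias depends on the current opinion [4], [5]. A different multidimensional model with confirmation bias is treated by contraction arguments in [6].

The closest mathematical results come from population genetics. Without its self-weight, the model is the haploid migration–selection recursion surveyed in [7]. For two options, global convergence of that recursion is known [8], [9]. If all agents hear the same average, it becomes the Levene model, in which geometric mean fitness is a Lyapunov function [7, Sec. 5]. This case is also Cover's portfolio algorithm [10], which Brandl et al. [11] interpret as a decentralized computation of the Nash product rule. The role of Nash welfare under complete mixing is therefore known. Perturbation theorems for weak or strong migration allow many options, but concern a fixed set of sites [7, Sec. 6]. We know of no earlier estimates of the present kind that are uniform over graphs.

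We use several classical ideas. Lemma 2 is a time-dependent form of the Jensen half of the Donsker–Varadhan formula [12]. The combination of logarithmic and linear functionals in Proposition 8 follows Volterra's Lyapunov function [13]. The probabilistic tools come from [14], [15].

### B. Contributions and paper outline

Section II recalls the model and defines the Nash compromise. Section III contains the three main results. Theorem 4 bounds the time-averaged distance from local compromises, under a quadratic growth condition that holds generically. Theorem 7 compares polarization with segregation for two bias types. Theorem 9 proves global convergence for independent nondegenerate biases on graphs of polylogarithmic minimum degree. Section IV shows that the exponent in Theorem 4 is optimal and revisits the experiment of [1]. Section V lists what remains open.

## II. The Model

### A. Notation and Preliminaries

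Let $\mathcal G$ be a simple connected undirected graph with $n\ge2$ agents, neighborhoods $\mathcal N_i$, degrees $d_i$ and average degree $\bar d$. Put $P_{ij}=1/d_i$ for $j\in\mathcal N_i$ and $P_{ij}=0$ otherwise. Let $\pi_i=d_i/\sum_jd_j$. We write

$$\langle f_{ij}\rangle=\sum_{i,j}\pi_iP_{ij}f_{ij},\qquad \langle f_{ij}\rangle_T=\frac1T\sum_{t=0}^{T-1}\langle f_{ij}(t)\rangle .$$

Thus $\langle\cdot\rangle$ averages over oriented edges, and $\langle f_i\rangle=\sum_i\pi_if_i$. Since the graph is undirected,

$$\langle f_{ij}\rangle=\langle f_{ji}\rangle. \tag{1}$$

The probability simplex in $\mathbb R^k$, $k\ge2$, is $\Delta$, and its vertices are $\mathbf e^1,\dots,\mathbf e^k$. The entrywise product is $\circ$, the all-ones vector is $\mathbf 1$, and $|\cdot|$ is the Euclidean or Frobenius norm. Inequalities between vectors hold entrywise. A superscript $+$ denotes the next time step. Positive constants $c,C$, including those in $O(\cdot)$, may change from line to line. They never depend on the graph, the placement of the biases, the initial state or $T$.

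### B. Model Setup

Fix $\kappa\ge1$. Agent $i$ has a bias $r^i\in\mathcal B=[1/\kappa,\kappa]^k$ and an opinion $x^i\in\Delta$. The update rule of [1] is

$$x^{i+}=\frac{x^i+d_i\,r^i\circ y^i}{1+d_i\,r^i\cdot y^i},\qquad y^i=\sum_jP_{ij}x^j. \tag{2}$$

We call $y^i$ the *exposure* of agent $i$. Define

$$\Psi_r(y)=\frac{r\circ y}{r\cdot y}.$$

Then $x^{i+}$ is a convex combination of $x^i$ and $\Psi_{r^i}(y^i)$, with weight at least $1/(1+\kappa)$ on the latter. As noted in [1], the fixed points are the solutions of $x^i=\Psi_{r^i}(y^i)$.

An option that nobody supports can never appear. We therefore consider *positive* trajectories, for which all $x^i_\ell(0)>0$. The initial state enters our bounds only through

$$H=\Big\langle\sum_\ell\log\frac1{x^i_\ell(0)}\Big\rangle\ \ge\ k\log k>1 .$$

### C. The Nash Compromise

For a probability distribution $\nu$ on $\mathcal B$ and $y\in\Delta$, let

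$$F_\nu(y)=\int\log(r\cdot y)\,d\nu(r),\qquad M(\nu,y)=\int\frac{rr^\top}{(r\cdot y)^2}\,d\nu(r).$$

Let $p$ maximize the concave function $F_\nu$ on $\Delta$. Define the *slack* $s=\mathbf 1-\nabla F_\nu(p)=\mathbf 1-M(\nu,p)p$. Since $p\cdot\nabla F_\nu(p)=1$, the optimality conditions read $s\ge0$ and $s\circ p=0$.

**Definition 1.** The distribution $\nu$ is *$\gamma$-decisive*, for $\gamma>0$, if

$$F_\nu(p)-F_\nu(z)\ge\gamma|z-p|^2\quad\text{for all }z\in\Delta. \tag{3}$$

The maximizer $p=p(\nu)$ is then unique and is called the *Nash compromise* of $\nu$. We call $\nu$ *nondegenerate* if it is decisive and $s_\ell>0$ whenever $p_\ell=0$.

With $\zeta=z-p$ and $g=r/(r\cdot p)$ we have

$$F_\nu(p)-F_\nu(z)=s\cdot z+\int\big[g\cdot\zeta-\log(1+g\cdot\zeta)\big]d\nu .$$

Since $1+g\cdot\zeta\in[\kappa^{-2},\kappa^2]$, it follows that

$$c\,\zeta^\top M(\nu,p)\zeta\ \le\ F_\nu(p)-F_\nu(z)-s\cdot z\ \le\ C\,\zeta^\top M(\nu,p)\zeta. \tag{4}$$

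**Definition 2.** Bias types $\rho^1,\dots,\rho^m\in\mathcal B$ are in *general position* if every square submatrix of the matrix with rows $\rho^1,\dots,\rho^m,\mathbf 1$ is nonsingular.

Almost every choice of types is in general position. The next proposition shows that the conditions in Definition 1 are then mild.

**Proposition 1.**

1. If $\nu,\nu'$ are $\gamma$-decisive, then $|p(\nu)-p(\nu')|\le C\gamma^{-1}\|\nu-\nu'\|_{\rm TV}$.
2. If the support of $\nu$ spans $\mathbb R^k$, then $\nu$ is decisive.
3. For types in general position, all distributions on these types are $\gamma$-decisive with one common $\gamma$, and almost all are nondegenerate.

*Proof.* 1) Write $p,p'$ for the two compromises. Adding the two instances of (3) gives

$$2\gamma|p-p'|^2\le\int\log\frac{r\cdot p}{r\cdot p'}\,d(\nu-\nu')\le C|p-p'|\,\|\nu-\nu'\|_{\rm TV}.$$

2) Here $M(\nu,p)$ is positive definite, so (4) implies (3).

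3) Suppose that no common $\gamma$ exists. By (4) there are distributions $\nu_N$, with maximizers $p_N$ and slacks $s_N$, and points $z_N=p_N+\zeta_N\ne p_N$ of $\Delta$, such that

$$s_N\cdot z_N+\zeta_N^\top M(\nu_N,p_N)\zeta_N=o(|\zeta_N|^2).$$

Pass to a subsequence on which $\nu_N,p_N,s_N,\zeta_N/|\zeta_N|$ converge to $\nu,p,s,\zeta$. Then $\mathbf 1\cdot\zeta=0$, and $\rho^a\cdot\zeta=0$ for all $a$ in the support $I$ of $\nu$. If $s_\ell>0$, then eventually $(p_N)_\ell=0$ and $(\zeta_N)_\ell=o(|\zeta_N|^2)$. So $\zeta$ is supported on $J=\{\ell:s_\ell=0\}$.

Consider the submatrix with rows $\mathbf 1$ and $\rho^a$, $a\in I$, and columns $J$. Its columns are dependent because $\zeta\ne0$. Its rows are dependent because $s$ vanishes on $J$. This contradicts general position.

Finally, let $p(\nu)$ have support $K$, and suppose that $s_\ell=0$ for some $\ell\notin K$. Then $\nu_a=u_a\,\rho^a\cdot p$, where $\sum_au_a\rho^a$ equals $1$ in each coordinate in $K\cup\{\ell\}$. By general position, the set of such $u$ is empty or is an affine space of dimension $m-|K|-1$. The point $p$ has $|K|-1$ free parameters. Hence the degenerate distributions lie in finitely many polynomial images of $\mathbb R^{m-2}$, which are null in the simplex of distributions. ∎

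**Example 1.** Suppose that each agent has a hidden state drawn from a prior $p^0$ and observes one signal. Let $r_\ell$ be the likelihood of that signal in state $\ell$. By Gibbs' inequality, $p^0$ maximizes $F_\nu$. The opinion $\Psi_r(p^0)$ is then the correct Bayesian posterior.

## III. Analysis

### A. Two estimates along trajectories

Fix a positive trajectory and arbitrary reference points $p^i\in\Delta$. Define the time-independent quantities

$$g^i=\frac{r^i}{r^i\cdot p^i},\qquad \bar g^i=\sum_jP_{ij}g^j,\qquad q^i=g^i\circ p^i,\qquad \alpha_i=\frac{d_i\,r^i\cdot p^i}{1+d_i\,r^i\cdot p^i},$$

and the deviations

$$b^i=y^i-p^i,\qquad v^i_\ell=\frac{x^i_\ell-q^i_\ell}{g^i_\ell},\qquad w_i=g^i\cdot b^i,\qquad E_i=|b^i|^2+|v^i|^2 .$$

Here $q^i=\Psi_{r^i}(p^i)\in\Delta$, $\alpha_i\ge1/(1+\kappa)$ and $E_i\le C$. The entries of $g^i$ and the number $1+w_i$ lie in $[\kappa^{-2},\kappa^2]$. The update (2) becomes

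$$\frac{x^{i+}-x^i}{\alpha_i}=g^i\circ y^i-x^i-w_i\,x^{i+}. \tag{5}$$

The first estimate expresses that no option can grow forever.

**Lemma 2.** There is $c_0=c_0(\kappa)>0$ with the following property. Let $0\le h_{ij}=h_{ji}\le h_{\max}$ be edge weights, and let $h_i=\sum_jP_{ij}h_{ij}$. For every option $\ell$,

$$\big\langle h_i(w_i-c_0w_i^2)\big\rangle_T\ \ge\ \Big\langle h_{ij}\log\frac{g^i_\ell h_i}{h_{ij}}\Big\rangle-\frac{(1+\kappa)h_{\max}H}{T}, \tag{6}$$

where terms with $h_{ij}=0$ are omitted.

*Proof.* Choose $c_0$ so that $\alpha_i^{-1}\log(1+\alpha_iw_i)\le w_i-c_0w_i^2$ on the ranges above. By (5),

$$(1+\alpha_iw_i)\,x^{i+}_\ell=(1-\alpha_i)x^i_\ell+\alpha_ig^i_\ell y^i_\ell .$$

Concavity of the logarithm gives

$$\frac1{\alpha_i}\log\frac{x^{i+}_\ell}{x^i_\ell}\ \ge\ \log\frac{g^i_\ell y^i_\ell}{x^i_\ell}-(w_i-c_0w_i^2).$$

Jensen's inequality with weights $P_{ij}h_{ij}/h_i$ gives

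$$h_i\log y^i_\ell\ \ge\ \sum_jP_{ij}h_{ij}\log\frac{x^j_\ell h_i}{h_{ij}} .$$

Multiply the first inequality by $h_i$, insert the second, and average over agents and time. The term $\langle h_{ij}\log(x^j_\ell/x^i_\ell)\rangle$ vanishes by (1). The left side telescopes, and it is at most $(1+\kappa)h_{\max}H/T$ because $x^i_\ell(T)\le1$. ∎

Lemma 2 controls only one linear functional $w_i$ of each exposure. The second estimate recovers the whole deviation from these functionals.

**Lemma 3.** Let $A\ge1$, numbers $\epsilon_i\ge0$ and vectors $s^i\ge0$ be given. Suppose that for all $i$ and all $z\in\Delta$, with $\zeta=z-p^i$,

$$\bar g^i\le(1+\epsilon_i)\mathbf 1,\qquad |\zeta|^2\le A\Big(s^i\cdot z+\sum_jP_{ij}(r^j\cdot\zeta)^2+\epsilon_i|\zeta|^2\Big). \tag{7}$$

Put $f^i=\sum_jP_{ij}q^j-p^i$. Then, with $C=C(k,\kappa,A)$,

$$\langle E_i\rangle_T\le C\big\langle w_i^2+s^i\cdot x^i+|f^i|^2+\epsilon_iE_i\big\rangle_T+C/T .$$

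*Proof.* We have $b^i=\sum_jP_{ij}\,g^j\circ v^j+f^i$. Expanding the square, and using only this relation and (1), gives

$$\big\langle g^i_\ell g^j_\ell(b^i_\ell-v^j_\ell)^2\big\rangle=\Big\langle g^i_\ell\Big[(v^i_\ell)^2-(b^i_\ell)^2+(\bar g^i_\ell-1)\big((v^i_\ell)^2+(b^i_\ell)^2\big)+2b^i_\ell f^i_\ell\Big]\Big\rangle. \tag{8}$$

Let $\|a\|_i^2=\sum_\ell g^i_\ell a_\ell^2$. By (5), $v^{i+}=(1-\alpha_i)v^i+\alpha_ib^i+O(|w_i|)$. Also $|w_i|\le C|b^i|$. Convexity of $\|\cdot\|_i^2$ therefore yields

$$\|v^i\|_i^2-\|b^i\|_i^2\le\frac{\|v^i\|_i^2-\|v^{i+}\|_i^2}{\alpha_i}+C|w_i|E_i^{1/2}.$$

Sum (8) over $\ell$ and average over time. The fraction telescopes, so

$$\langle|b^i-v^j|^2\rangle_T\le C\big\langle\epsilon_iE_i+(|w_i|+|f^i|)E_i^{1/2}\big\rangle_T+C/T. \tag{9}$$

Next, let $z^i\in\Delta$ be the normalization of $p^i+v^i=(x^i_\ell/g^i_\ell)_\ell$, and let $\zeta^i=z^i-p^i$. Then $z^i\le\kappa^4x^i$ and $\zeta^i=v^i-(\mathbf 1\cdot v^i)z^i$. In particular $|\zeta^i|\le C|v^i|$. Since $\mathbf 1\cdot b^j=0$, we also have

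$$|\zeta^i-v^i|+|\zeta^i-b^j|\le C|v^i-b^j|,\qquad |r^j\cdot\zeta^i|\le C\big(|w_j|+|v^i-b^j|\big).$$

Applying (7) at $z=z^i$ and using (1), we obtain

$$\langle E_i\rangle\le C\big\langle|\zeta^i|^2+|b^i-v^j|^2\big\rangle\le C\big\langle s^i\cdot x^i+w_i^2+\epsilon_iE_i+|b^i-v^j|^2\big\rangle .$$

Average over time, insert (9), and absorb the factors $E_i^{1/2}$ by Young's inequality. ∎

### B. Tracking of local compromises

Let $\mu_i=\sum_jP_{ij}\delta_{r^j}$ be the distribution of biases among the neighbors of $i$. We compare it with a distribution $\nu_i$ that may be chosen freely. Useful choices are $\mu_i$ itself, the distribution in the whole population, and the law from which $r^i$ was drawn.

**Theorem 4.** Let each $\nu_i$ be $\gamma$-decisive, and let $p^i=p(\nu_i)$. Define the mismatch and the roughness by

$$\mathrm{Mis}=\big\langle|M(\mu_i,p^i)-M(\nu_i,p^i)|^2\big\rangle,\qquad \mathrm{Rgh}=\big\langle|p^i-p^j|^2\big\rangle .$$

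There is $C=C(k,\kappa,\gamma)$ such that every positive trajectory satisfies, for all $T\ge1$,

$$\big\langle|y^i-p^i|^2+|x^i-\Psi_{r^i}(p^i)|^2\big\rangle_T\le C\Big(\mathrm{Mis}+\mathrm{Rgh}^{2/3}+\frac HT\Big). \tag{10}$$

*Proof.* Use the $p^i$ as reference points, and let $s^i$ be the slack of $\nu_i$. Put

$$\epsilon_i^2=|M(\mu_i,p^i)-M(\nu_i,p^i)|^2+\sum_jP_{ij}|p^i-p^j|^2,\qquad \epsilon^2=\langle\epsilon_i^2\rangle=\mathrm{Mis}+\mathrm{Rgh}.$$

Write $D=\langle E_i\rangle_T$ and $U=\langle w_i^2+s^i\cdot x^i\rangle_T$. It suffices to bound $D$.

*Step 1: bounding $D$ in terms of $U$.* Since $\bar g^i=M(\mu_i,p^i)p^i+O(\epsilon_i)$, we can write

$$\bar g^i=\mathbf 1-s^i+u^i,\qquad |u^i|\le C\epsilon_i .$$

As $s^i\circ p^i=0$, this gives $f^i=u^i\circ p^i+\sum_jP_{ij}\,g^j\circ(p^j-p^i)=O(\epsilon_i)$. Together with (3) and (4), it also shows that (7) holds with $C\epsilon_i$ in place of $\epsilon_i$. Since $E_i\le C$, we have $\langle\epsilon_iE_i\rangle_T\le C\epsilon\sqrt D$. Lemma 3 yields

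$$D\le C\big(U+\epsilon^2+\epsilon\sqrt D+1/T\big). \tag{11}$$

*Step 2: choice of edge weights.* Fix $\delta>0$ and put $\Gamma=\epsilon^2+\delta^2+\mathrm{Rgh}/\delta$. For a fixed option $\ell$, let

$$\phi_i=\min\Big\{\sqrt{p^i_\ell},\ \frac{p^i_\ell}{\sqrt\delta}\Big\},\qquad \psi_i=\sum_jP_{ij}g^j_\ell\phi_j,\qquad h_{ij}=g^i_\ell g^j_\ell\phi_i\phi_j .$$

Then $h_i=g^i_\ell\phi_i\psi_i$, and

$$0\le p^i_\ell-\phi_i^2\le\delta,\qquad |\phi_i-\phi_j|\le\delta^{-1/2}|p^i-p^j|,\qquad \phi_is^i_\ell=0 .$$

By (1) and the inequality $\psi\log(\psi/\phi)\ge\psi-\phi$,

$$\begin{aligned}
\Big\langle h_{ij}\log\frac{g^i_\ell h_i}{h_{ij}}\Big\rangle
&=\Big\langle g^i_\ell\phi_i\psi_i\log\frac{\psi_i}{\phi_i}\Big\rangle\ \ge\ \big\langle g^i_\ell\phi_i(\psi_i-\phi_i)\big\rangle\\
&=\big\langle g^i_\ell\phi_i^2u^i_\ell\big\rangle-\tfrac12\big\langle g^i_\ell g^j_\ell(\phi_i-\phi_j)^2\big\rangle\ \ge\ \langle q^i_\ell u^i_\ell\rangle-C\Gamma .
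\end{aligned}$$

Moreover,

$$h_i=q^i_\ell+O\Big(\delta+\epsilon_i+\delta^{-1/2}\sum_jP_{ij}|p^i-p^j|\Big).$$

Let $\omega_i$ be the sum of the $h_i$ over all options. Then $\langle(\omega_i-1)^2\rangle\le C\Gamma$, and summing (6) over the options gives

$$\big\langle\omega_i(w_i-c_0w_i^2)\big\rangle_T\ge\langle u^i\cdot q^i\rangle-C\Gamma-CH/T .$$

*Step 3: bounding $U$.* Young's inequality gives

$$\omega_i(w_i-c_0w_i^2)\le w_i-\tfrac12c_0w_i^2+C(\omega_i-1)^2 .$$

By (1), $\langle w_i\rangle=\langle\bar g^i\cdot x^i\rangle-1=\langle(u^i-s^i)\cdot x^i\rangle$. Hence

$$\big\langle\tfrac12c_0w_i^2+s^i\cdot x^i\big\rangle_T\le\big\langle u^i\cdot(x^i-q^i)\big\rangle_T+C\Gamma+CH/T .$$

Thus $U\le C(\epsilon\sqrt D+\Gamma+H/T)$. Inserting this in (11) and absorbing $\sqrt D$ gives $D\le C(\Gamma+H/T)$. Take $\delta=\mathrm{Rgh}^{1/3}$, or let $\delta\to0$ if $\mathrm{Rgh}=0$. Since $\mathrm{Rgh}\le2$, this proves (10). ∎

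For types in general position, the choice $\nu_i=\mu_i$ is always allowed and gives $\mathrm{Mis}=0$. The long-run error then depends only on how much the neighborhood compromises vary across edges. The transient term involves neither the size of the graph nor its mixing time.

**Corollary 5.** Suppose that all $\mu_i$ are decisive and have the same compromise $p$. Then $x^i(t)\to\Psi_{r^i}(p)$ for all $i$ along every positive trajectory.

*Proof.* With $\nu_i=\mu_i$, (10) shows that the squared errors are summable over time. ∎

**Corollary 6.** Let the biases be independent, with $\gamma$-decisive laws $\nu_i$, and fix a positive initial state. The expectation of the left side of (10) is at most

$$C\Big(\frac1{\bar d}+\big\langle\|\nu_i-\nu_j\|_{\rm TV}^2\big\rangle^{2/3}+\frac HT\Big).$$

*Proof.* The matrix $M(\mu_i,p^i)$ has mean $\sum_jP_{ij}M(\nu_j,p^i)$ and total variance at most $C/d_i$. Also $\langle1/d_i\rangle=1/\bar d$. This bounds the expected mismatch, and Proposition 1 bounds the roughness. ∎

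### C. Polarization and segregation

Consider two types $r^A,r^B$ in general position, both present in the network. Let $\sigma_i$ be the share of type $B$ among the neighbors of $i$. Then $\sigma=\langle\sigma_i\rangle$ is the degree-weighted share of type $B$ in the population. With $\bar y=\langle y^i\rangle$, define

$$\mathrm{Seg}=\big\langle(\sigma_i-\sigma)^2\big\rangle,\qquad \mathrm{Pol}_T=\big\langle|y^i-\bar y|^2\big\rangle_T .$$

We measure polarization through exposures because agents with different biases can disagree even when they hear the same thing.

Let $\nu$ have weights $\nu_A=1-\sigma$ and $\nu_B=\sigma$, and let $p=p(\nu)$. The fraction of oriented edges from type $a$ to type $b$ can be written as

$$W_{ab}=\lambda\,\nu_a1_{\{a=b\}}+(1-\lambda)\,\nu_a\nu_b ,$$

where $\lambda<1$ is the assortativity coefficient [16]. The network is *homophilous* if $\lambda\ge0$.

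**Theorem 7.** For two types in general position, every positive trajectory satisfies the following.

1. $\mathrm{Pol}_T\le C(\mathrm{Seg}+H/T)$, where $C$ depends only on the types.
2. For each $\theta>0$ there is $c>0$, depending only on $\theta$ and the types, with this property. If $\max_\ell p_\ell\le1-\theta$, and either $\lambda\ge0$ or $\mathrm{Seg}\le c$, then
$$\liminf_{T\to\infty}\mathrm{Pol}_T\ge c\,\mathrm{Seg}.$$

*Proof.* Apply Theorem 4 with $\nu_i=\nu$. Then $\mathrm{Rgh}=0$ and $\mathrm{Mis}\le C\,\mathrm{Seg}$. With $Z=\frac1T\sum_{t<T}|\bar y(t)-p|^2$, we get

$$\mathrm{Pol}_T+Z=\langle|b^i|^2\rangle_T\le C(\mathrm{Seg}+H/T). \tag{12}$$

This proves part 1. For part 2, note that $g^i$ and $q^i$ now depend only on the type of $i$. Below, $o(1)$ refers to $T\to\infty$.

*Step 1: the case of small $Z$.* Two options $\ell,\ell'$ have weight at least $\theta/k$ in $p$. General position gives $|g^A_\ell g^B_{\ell'}-g^A_{\ell'}g^B_\ell|\ge c$. Hence $|q^A-q^B|\ge c$.

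Let $\operatorname{Av}$ denote the average over $0\le t<T$. The convex-combination form of (2) gives

$$|x^{i+}-q^i|^2\le\tfrac{\kappa}{1+\kappa}|x^i-q^i|^2+C|b^i|^2,$$

so $\operatorname{Av}|x^{i+}-q^i|^2\le C\operatorname{Av}|b^i|^2+C/T$. Define $J_ab=g^a\circ b-(g^a\cdot b)q^a$. Averaging (5) over time for an agent $i$ of type $a$ now gives

$$\operatorname{Av}x^i=q^a+J_a\operatorname{Av}b^i+O\big(\operatorname{Av}|b^i|^2+1/T\big).$$

Put $\xi^a=q^a+J_a\operatorname{Av}(\bar y-p)$, so that $\xi^a=q^a+O(\sqrt Z)$. Then

$$\operatorname{Av}x^i=\xi^a+O\big(Z+\operatorname{Av}|y^i-\bar y|+1/T\big).$$

The matrix $P$ is a contraction of $L^2(\pi)$. Hence $\operatorname{Av}y^i$ differs from $\xi^A+\sigma_i(\xi^B-\xi^A)$ by at most $C(Z+\sqrt{\mathrm{Pol}_T}+1/T)$ in $L^2(\pi)$. The variance of $\operatorname{Av}y^i$ under $\pi$ is at most $\mathrm{Pol}_T$. Therefore

$$(c-C\sqrt Z)\sqrt{\mathrm{Seg}}\le CZ+C\sqrt{\mathrm{Pol}_T}+o(1).$$

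By (12), $Z\le C\sqrt Z\sqrt{\mathrm{Seg}}+o(1)$, so the term $CZ$ can be moved to the left. Thus there is a constant $z_0>0$ such that

$$Z\le z_0\quad\Longrightarrow\quad\mathrm{Pol}_T\ge c\,\mathrm{Seg}-o(1). \tag{13}$$

If $\mathrm{Seg}$ is small enough, (12) gives $Z\le z_0$ for all large $T$, and the claim follows.

*Step 2: homophilous networks.* Let $\lambda\ge0$ and fix an option with $p_\ell>0$. Since $s_\ell=0$, the numbers $\tilde\nu_a=\nu_ag^a_\ell$ form a probability vector. Define $\tilde W$ as $W$, with $\tilde\nu$ in place of $\nu$. On edges from type $a$ to type $b$, let $h_{ij}=\tilde W_{ab}/W_{ab}\le\kappa^4$. The $\pi$-weighted mean of $h_i$ over the agents of type $a$ is $g^a_\ell$.

Let $\mathcal I=\mathrm{KL}(\tilde\nu\|\nu)$ be the relative entropy. Then $\langle h_i\log g^i_\ell\rangle=\mathcal I$, and Jensen's inequality gives $\langle h_i\log h_i\rangle\ge\mathcal I$. By joint convexity of relative entropy,

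$$\langle h_{ij}\log h_{ij}\rangle=\mathrm{KL}(\tilde W\|W)\le\lambda\mathcal I+2(1-\lambda)\mathcal I\le2\mathcal I .$$

So the logarithmic term in (6) is nonnegative. Multiply (6) by $p_\ell$ and sum over $\ell$. This gives $\langle\omega_i(w_i-c_0w_i^2)\rangle_T\ge-CH/T$, with bounded weights $\omega_i$ whose mean over each type is $1$.

Put $\zeta=\bar y-p$. Then $w_i=g^i\cdot\zeta+O(|y^i-\bar y|)$. By (3) and (4),

$$\sum_a\nu_a\big(g^a\cdot\zeta-c_0(g^a\cdot\zeta)^2\big)=-s\cdot\bar y-c_0\,\zeta^\top M(\nu,p)\zeta\le-c|\zeta|^2 .$$

Hence $Z\le C\sqrt{\mathrm{Pol}_T}+o(1)$. If $Z>z_0$, this gives $\mathrm{Pol}_T\ge c-o(1)\ge c\,\mathrm{Seg}-o(1)$. Otherwise (13) applies. ∎

**Remark 1.** Neither hypothesis of part 2 can be dropped. Section IV-B describes networks that reach consensus on a pure option although $\mathrm{Seg}>0$. For the other hypothesis, take two adjacent agents with biases $(3,1)$ and $(1,2)$. Then $p=(3/4,1/4)$, $\mathrm{Seg}=1/4$ and $\lambda=-1$, but consensus on option 1 is locally attracting by the two-agent analysis in [1].

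### D. Global convergence

In this subsection $\nu$ is nondegenerate, with compromise $p$ and slack $s$, and constants may depend on $\nu$. Write $M=M(\nu,p)$, let $K$ be the support of $p$, and let $\Delta_K$ be the corresponding face of $\Delta$. A placement of biases is *$\epsilon$-balanced* if $|M(\mu_i,p)-M|\le\epsilon$ for all $i$.

We first show that a fixed point with nearly uniform exposures excludes every other long-run behavior.

**Proposition 8.** There is $\epsilon_0>0$ with the following property. Suppose that the placement is $\epsilon_0$-balanced, and that $x^*\in\Delta_K^n$ is a fixed point whose exposures satisfy $|y^{*i}-p|\le\epsilon_0$ for all $i$. Then every positive trajectory converges to $x^*$.

*Proof.* Use the reference points $p^i=y^{*i}$. Then $q^i=x^{*i}$, $f^i=0$ and $\bar g^i=\mathbf 1-s+O(\epsilon_0)$.

Let $\tau=\min_{\ell\in K}p_\ell$. For $z\in\Delta$ and $\zeta=z-p^i$, the point $p+\tau\zeta$ lies in $\Delta$. Applying (3) and (4) at this point gives $c|\zeta|^2\le s\cdot z+\zeta^\top M\zeta$. So (7) holds with $s^i=s$, $\epsilon_i=C\epsilon_0$, and $A$ independent of $\epsilon_0$. Put $D=\langle E_i\rangle_T$ and $U=\langle w_i^2+s\cdot x^i\rangle_T$. For small $\epsilon_0$, Lemma 3 gives

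$$D\le C(U+1/T). \tag{14}$$

Let $\chi^i_\ell=p^i_\ell/p_\ell$ for $\ell\in K$, and $\chi^i_\ell=1$ otherwise. Then $\chi^i=\mathbf 1+O(\epsilon_0)$. For $\ell\in K$, apply Lemma 2 with $h_{ij}=q^i_\ell q^j_\ell/p_\ell$. Here $h_i=\chi^i_\ell q^i_\ell$ and $g^i_\ell h_i/h_{ij}=q^i_\ell/q^j_\ell$, so the logarithmic term vanishes by (1). Summing over $\ell\in K$ and using $\chi^i\cdot q^i\ge1/2$ gives

$$\tfrac12c_0\langle w_i^2\rangle_T\le\langle w_i\,\chi^i\cdot q^i\rangle_T+CH/T .$$

Next, take the inner product of (5) with $\chi^i$ and average. The left side telescopes, so

$$\langle w_i\,\chi^i\cdot x^{i+}\rangle_T=\sum_\ell\big\langle\chi^i_\ell(g^i_\ell y^i_\ell-x^i_\ell)\big\rangle_T+O(1/T).$$

For $\ell\in K$, the summand equals $\langle q^i_\ell x^j_\ell-q^j_\ell x^i_\ell\rangle_T/p_\ell=0$. For $\ell\notin K$, it equals $\langle(\bar g^i_\ell-1)x^i_\ell\rangle_T$. Since $s_\ell>0$, this is at most $-\frac12s_\ell\langle x^i_\ell\rangle_T$ for small $\epsilon_0$. Combining the last two displays gives

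$$cU\le\big\langle w_i\,\chi^i\cdot(q^i-x^{i+})\big\rangle_T+CH/T .$$

We may replace $\chi^i$ by $\chi^i-\mathbf 1$, because $\mathbf 1\cdot(q^i-x^{i+})=0$. Also $|w_i|\,|q^i-x^{i+}|\le CE_i$. Thus $U\le C\epsilon_0D+CH/T$. For small $\epsilon_0$, (14) now gives $D\le CH/T$ for all $T$. Hence $\sum_t\langle E_i(t)\rangle<\infty$. ∎

**Theorem 9.** Let $\nu$ be nondegenerate. There are constants $\eta_0,C>0$ with the following property. Let $\mathcal G$ be any connected graph for which

$$\eta:=\sqrt{\frac{\Lambda\log n}{d_{\min}}}\le\eta_0,\qquad\text{where }\Lambda=1+\log_2\frac{d_{\max}}{d_{\min}} .$$

Draw the biases independently from $\nu$. With probability at least $1-1/n$, the system (2) has a fixed point $x^*$ such that:

1. every positive trajectory converges to $x^*$;
2. $|y^{*i}-p|+|x^{*i}-\Psi_{r^i}(p)|\le C\eta$ for every agent $i$;
3. $x^{*i}_\ell=0$ if and only if $p_\ell=0$.

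The degree condition holds on every graph with $d_{\min}\ge C\log^2n$, and on every regular graph of degree at least $C\log n$, for a large enough $C$.

Besides Hoeffding's inequality, the proof uses three standard facts. In them, $\varepsilon_j$ are independent random signs and $\boldsymbol\varepsilon^j$ are independent vectors of independent random signs.

- *Symmetrization* [14]. Independent bounded continuous processes $X_j$ on a compact set satisfy $\mathbb E\sup_y\sum_j(X_j(y)-\mathbb EX_j(y))\le2\,\mathbb E\sup_y\sum_j\varepsilon_jX_j(y)$.
- *Vector contraction* [15]. For $L$-Lipschitz real functions $\varphi_j$ on a Euclidean space and a bounded set $\mathcal Y$ of tuples $(y^j)$, we have $\mathbb E\sup_{\mathcal Y}\sum_j\varepsilon_j\varphi_j(y^j)\le\sqrt2L\,\mathbb E\sup_{\mathcal Y}\sum_j\boldsymbol\varepsilon^j\cdot y^j$.
- *Bounded differences* [14]. If a function $X$ of $m$ independent variables changes by at most $1$ when one variable changes, then $\mathbb P(X\ge\mathbb EX+t)\le e^{-2t^2/m}$.

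*Proof.* We construct a fixed point to which Proposition 8 applies. Opinion vectors in this proof are supported on $K$, and we identify them with vectors in $\mathbb R^K$. By (3) and (4),

$$b^\top Mb\ge c|b|^2\quad\text{for all }b\in\mathbb R^K\text{ with }\mathbf 1\cdot b=0. \tag{15}$$

Let $\epsilon_1\le\epsilon_0$ be a small constant, less than $\min_{\ell\in K}p_\ell$. The constants in Steps 1 and 2 do not depend on it.

*Step 1: a truncated equation.* For $r\in\mathcal B$, put $g=r/(r\cdot p)$ and $\|a\|_r^2=\sum_{\ell\in K}g_\ell a_\ell^2/p_\ell$. In this Euclidean structure, $p$ is a unit vector, and its inner product with $a$ is $g\cdot a$. Let $\Pi_r$ be the nearest-point map, in this norm, onto the convex set $\mathcal U=\{y\in\Delta_K:|y-p|\le\epsilon_1\}$. Define

$$N_r(y)=\frac{\Pi_ry}{g\cdot\Pi_ry},\qquad \tilde\Psi_r(y)=g\circ N_r(y)=\Psi_r(\Pi_ry).$$

These maps are continuous in $(r,y)$ and $C$-Lipschitz in $y$.

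Let $b=y-y'$ and $a=\Pi_ry-\Pi_ry'$. Differentiating $y/(g\cdot y)$ on $\mathcal U$ gives

$$N_r(y)-N_r(y')=a-(g\cdot a)p+O(\epsilon_1|a|).$$

The main term has squared norm $\|a\|_r^2-(g\cdot a)^2$. A projection onto a convex set satisfies $\|a\|_r^2+\|b-a\|_r^2\le\|b\|_r^2$. Moreover, $\|b-a\|_r\ge|g\cdot(b-a)|$. Hence

$$\|N_r(y)-N_r(y')\|_r^2\le\|b\|_r^2-\tfrac12(g\cdot b)^2+C\epsilon_1|b|^2. \tag{16}$$

Let $\Phi(y)=\int\tilde\Psi_r(y)\,d\nu$ and $\|a\|_*^2=\sum_{\ell\in K}a_\ell^2/p_\ell$. For $\ell\in K$, the measure $g_\ell\,d\nu$ is a probability measure. Jensen's inequality, (16) with $y'=p$, and (15) give, for small $\epsilon_1$ and a constant $\vartheta<1$,

$$\|\Phi(y)-p\|_*^2\le\int\|N_r(y)-p\|_r^2\,d\nu\le\vartheta^2\|y-p\|_*^2\qquad(y\in\Delta_K). \tag{17}$$

By Brouwer's theorem, for every placement the equation

$$y^i=\sum_jP_{ij}\tilde\Psi_{r^j}(y^j),\qquad y\in\Delta_K^n, \tag{18}$$

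has a solution. We will show that, with high probability, all its solutions lie in $\mathcal U^n$.

*Step 2: changing the biases on a set.* Let $r$ be an $\epsilon_1$-balanced placement, and let $r'$ be any placement that agrees with $r$ outside a set $S$ of agents. Let $y,y'$ solve (18) for $r,r'$. Put $\delta^j=\tilde\Psi_{r^j}(y^j)-\tilde\Psi_{r'^j}(y'^j)$, so that $y-y'=P\delta$. We claim that

$$\sum_jd_j|\delta^j|^2\le C_1\sum_{j\in S}d_j. \tag{19}$$

Put $g^j=r^j/(r^j\cdot p)$, $b^j=y^j-y'^j$ and $v^j=N_{r^j}(y^j)-N_{r^j}(y'^j)$. Then $|v^j|\le C|b^j|$, and $\delta^j=g^j\circ v^j$ for $j\notin S$. Consequently

$$b^i=\sum_jP_{ij}\,g^j\circ v^j+f^i,\qquad\text{with }\langle|f^i|^2\rangle\le C\pi(S).$$

Identity (8) therefore applies, and balance gives $\bar g^i\le(1+C\epsilon_1)\mathbf 1$. Divide (8) by $p_\ell$, sum over $\ell\in K$, and use (16). This yields

$$\big\langle|b^i-v^j|^2+(g^i\cdot b^i)^2\big\rangle\le C\big\langle\epsilon_1|b^i|^2+|f^i||b^i|\big\rangle .$$

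Let $\zeta^i=\sum_jP_{ij}b^j$. A mean minimizes mean-square distance, so $\langle|\zeta^i-b^j|^2\rangle\le\langle|v^i-b^j|^2\rangle$. By (15) and balance, $c|\zeta^i|^2\le\sum_jP_{ij}(g^j\cdot\zeta^i)^2$. These two facts give

$$\langle|b^i|^2\rangle\le C\big\langle|b^i-v^j|^2+(g^i\cdot b^i)^2\big\rangle .$$

For small $\epsilon_1$, the last two displays imply $\langle|b^i|^2\rangle\le C\pi(S)$, and (19) follows. We now fix $\epsilon_1$.

*Step 3: concentration.* Let $S$ be a nonempty set of agents whose degrees lie in an interval $[d,2d)$. Condition on the biases outside $S$. Let $r'$ agree with them and equal $\mathbf 1$ on $S$, and choose a solution $y'$ of (18) for $r'$. The compact set

$$\mathcal Y=\Big\{y\in\Delta_K^n:\ y=y'+P\delta\ \text{ for some }\delta\text{ with }\sum_md_m|\delta^m|^2\le2C_1d|S|\Big\}$$

does not depend on the biases in $S$. By (19), it contains every solution for $r$ whenever $r$ is $\epsilon_1$-balanced.

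Fix $\ell\in K$ and a sign, and let

$$X=\sup_{y\in\mathcal Y}\ \pm\sum_{j\in S}\big(\tilde\Psi_{r^j}(y^j)-\Phi(y^j)\big)_\ell .$$

Symmetrization, vector contraction and the Cauchy–Schwarz inequality give

$$\mathbb EX\le C\,\mathbb E\sup_{y\in\mathcal Y}\sum_{j\in S}\boldsymbol\varepsilon^j\cdot(y^j-y'^j)\le C\sqrt{d|S|}\,\Big(\sum_{j\in S}\sum_m\frac{P_{jm}^2}{d_m}\Big)^{1/2}\le\frac{C|S|}{\sqrt{d_{\min}}}.$$

Consider the event that $r$ is $\epsilon_1$-balanced and some solution of (18) satisfies

$$\Big|\sum_{j\in S}\big(\tilde\Psi_{r^j}(y^j)-\Phi(y^j)\big)\Big|\ge C_2\Big(\frac{|S|}{\sqrt{d_{\min}}}+\sqrt{|S|\log n}\Big). \tag{20}$$

This event is a closed set of placements. For large $C_2$, bounded differences and a union bound over $\ell$ and the sign show that its conditional probability is at most $1/(2n^3)$. By Fubini's theorem, the same bound holds unconditionally.

*Step 4: removing the truncation.* Split each $\mathcal N_i$ into at most $\Lambda$ nonempty sets $S$, according to the dyadic ranges of $d_j/d_{\min}$. There are at most $n^2$ such sets in total. For small $\eta_0$, Hoeffding's inequality shows that $r$ is $\epsilon_1$-balanced with probability at least $1-1/(2n)$. So, with probability at least $1-1/n$, the placement is balanced and (20) occurs for none of these sets.

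On this event, let $y$ solve (18). Summing over the parts of $\mathcal N_i$, and using $\sum_S\sqrt{|S|}\le\sqrt{\Lambda d_i}$, gives

$$y^i=\sum_jP_{ij}\Phi(y^j)+O(\eta)\quad\text{for every }i.$$

By (17), $\max_i\|y^i-p\|_*\le\vartheta\max_i\|y^i-p\|_*+C\eta$. Hence $\max_i|y^i-p|\le C\eta$.

For small $\eta_0$, all $y^i$ lie in $\mathcal U$, where $\tilde\Psi_r=\Psi_r$. Thus $x^{*i}=\Psi_{r^i}(y^i)$ is a fixed point of (2) with exposures $y^i$. It has properties 2 and 3, and Proposition 8 gives property 1. ∎

**Remark 2.** Logarithmic degree is needed for uniformly close exposures. Take two types in general position whose compromise is not a vertex of $\Delta$, so that $\Psi_{r^B}(p)\ne p$. A $d$-regular graph contains at least $n/d^2$ disjoint neighborhoods. If $d\le c\log n$, then with probability tending to one, one of them contains only type $B$. At a fixed point with all exposures close to $p$, the corresponding agent's exposure would also be close to $\Psi_{r^B}(p)$, which is impossible.

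## IV. Examples

### A. Two Communities

This example shows that the exponent $2/3$ in (10) cannot be increased. Take $r^A=(2,1)$ and $r^B=(1,2)$, which are in general position. A group with a share $\sigma\le2/3$ of type $B$ has compromise $p_2=\max\{3\sigma-1,0\}$.

For $N\ge8$, join two copies of the complete graph $K_N$ by a perfect matching. Replace each vertex by an independent set of $9N$ agents, and each edge by a complete bipartite graph. Give type $B$ to $3N+2$ agents of each set in the first copy, and to $3N-6$ agents of each set in the second.

Choose $\nu_i=\mu_i$, so that $\mathrm{Mis}=0$. In the first copy,

$$p^i_2=\frac2{3N}-\frac8{3N^2}\ge\frac1{3N},$$

and in the second copy $p^i_2=0$. A fraction $1/N$ of the edges joins the copies, so $\mathrm{Rgh}\le N^{-3}$.

The linearization of (2) at consensus on option 1 is

$$\xi_i^+=(1-\alpha_i)\xi_i+\alpha_ig_i(P\xi)_i,\qquad g_i=r^i_2/r^i_1,\quad\alpha_i\in(0,1).$$

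The mean of $g_i$ over a set is $m_1=1+\frac1{3N}$ in the first copy and $m_2=1-\frac1N$ in the second. Take $\xi_i=3g_i/m_1$ in the first copy and $\xi_i=2g_i/m_2$ in the second. Then $g_i(P\xi)_i/\xi_i$ equals

$$\Big(1+\frac1{3N}\Big)\Big(1-\frac1{3N}\Big)\quad\text{or}\quad\Big(1-\frac1N\Big)\Big(1+\frac1{2N}\Big).$$

Both numbers are less than $1$, so the nonnegative Jacobian has spectral radius below $1$. Some positive trajectories therefore converge to this consensus. Along them,

$$\lim_{T\to\infty}\big\langle|y^i-p^i|^2\big\rangle_T\ge\frac1{9N^2}\ge\frac19\,\mathrm{Rgh}^{2/3},$$

while $\mathrm{Rgh}\to0$ as $N\to\infty$.

### B. Clustered and Scattered Minorities

The experiment in [1] uses $r^A=(0.8,\,0.09,\,0.11)$ and $r^B=(0.11,\,0.09,\,0.8)$, which are in general position. For a share $\sigma$ of type $B$, the compromise has $p_2=0$ and

$$p_3=\min\Big\{1,\ \max\Big\{0,\ \frac{91\sigma-11}{69}\Big\}\Big\}.$$

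The minority's option thus enters the compromise above the share $11/91\approx12.1\%$. The experiment has 52 minority agents out of 500, or $10.4\%$.

*1) Spatially correlated biases.* Suppose that a fraction $\beta$ of the edges joins the two types. Choose $\nu_i=\delta_{r^i}$. Then $p^i$ is $\mathbf e^1$ for type $A$ and $\mathbf e^3$ for type $B$, while $\mathrm{Mis}\le C\beta$ and $\mathrm{Rgh}=2\beta$. By Theorem 4, each group adopts its own option up to a long-run mean-square error $C\beta^{2/3}$. The long-run polarization is $2\sigma(1-\sigma)+O(\beta^{1/3})$.

*2) Scattered biases.* If no neighborhood has a minority share above $11/91$, Corollary 5 gives consensus on option 1 from every positive initial state. Now place the minority independently, with probability $\sigma$, on a graph satisfying the degree condition of Theorem 9. For fixed $\sigma<11/91$, that theorem gives the same consensus with high probability. For fixed $11/91<\sigma<80/91$, it gives a fixed point at which options 1 and 3 both survive and all exposures are close to $p$.

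The constants have not been evaluated, so these conclusions concern small $\beta$ and large degree. They do not certify the particular 500-agent graph used in [1].

## V. Conclusions

The Nash compromise describes the multipolar model when biases are well mixed or vary slowly across the network, under the nondegeneracy conditions stated above. This accounts for both behaviors observed in [1]. For two generic types with a mixed compromise, polarization and segregation have the same order on all homophilous networks. For independent nondegenerate biases and polylogarithmic minimum degree, all positive trajectories converge with high probability, for any number of options.

Several questions remain. Theorems 4 and 7 concern time averages, and we do not claim convergence for arbitrary placements. We do not know whether these two theorems hold at every sufficiently large time, or whether the factor $\Lambda$ in Theorem 9 is needed. Zero biases and directed graphs are not covered, since the proofs rely on the bound $\kappa$ and on the symmetry (1).
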